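# The Asymptotically Exact Complexity of Testing Grained Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

An $m$-grained distribution is one whose probabilities all lie in $\{0,1/m,2/m,\ldots\}$. For a small constant proximity parameter, testing this property over a domain of size $\Theta(m)$ is known to take $\Theta(m/\log m)$ samples. We determine the sample complexity up to a factor of $1+o(1)$, for every proximity parameter $\epsilon=o(1)$ that is at least $(\ln m)^5/\sqrt m$. It is asymptotic to $C\cdot m/(\epsilon\ln(\epsilon m))$, where $C=4$ if $\epsilon\gg1/\log m$ and $C=\pi^2$ if $\epsilon\ll1/\log m$. In between, $C$ is given by the harmonic measure of a row of disks. We also show that $\Omega(m/\log m)$ samples are needed for every constant $\epsilon$ below the largest attainable distance.

## 1 Introduction

This paper determines, leading constant included, how many samples are needed to tell a grained distribution from one that is far from grained. We recall the model before describing the earlier bounds and our results.

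### 1.1 Distribution testing in brief

The total variation distance between distributions $P$ and $Q$ over $[n]$ is $\frac12\sum_i|P(i)-Q(i)|$. A distribution is $\epsilon$-far from a set of distributions if its distance from each member exceeds $\epsilon$. We call $P$ *$m$-grained* if $m\cdot P(i)$ is an integer for every $i$.

**Definition 1** (testing grained distributions): *Consider an algorithm that knows $n,m,\epsilon$ and receives independent samples of an unknown distribution over $[n]$. Its two error probabilities are its worst-case probability of rejecting an $m$-grained distribution, and its worst-case probability of accepting a distribution that is $\epsilon$-far from being $m$-grained. Their sum is its* total error*. We let $S(n,m,\epsilon)$ be the least number of samples with which both error probabilities can be made at most $1/3$.*

We count only samples, and make no claims about running time.

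### 1.2 Our results

The problem of determining $S$ was posed by Goldreich [5]. For $n=\Theta(m)$, Goldreich and Ron [6] showed that for every $c<1$ there is a constant $\epsilon>0$ such that $S=\Omega(m^c)$, and they conjectured a bound of $\Omega(m/\log m)$. Canonne, Sen and Yang [2] proved this conjecture. For a fixed small $\epsilon$, their bound matches the order of the general $O(\epsilon^{-2}n/\log n)$ upper bound of Valiant and Valiant [12]. These works determine neither the dependence on $\epsilon$ nor the leading constant. For the related problem of testing whether the support size is at most $m$, the order $\Theta(m/(\epsilon\log m))$ was recently established in [1, 13].

Our answer is expressed by one function. Let $D_\lambda\subset\mathbb C$ be the closed disk that has the segment $[0,\lambda]$ as a diameter, and consider the row of disks
$$\mathcal D_\lambda=\bigcup_{j\in\mathbb Z}\big(D_\lambda+(2j+1)\pi\mathrm i\big).$$
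For $\operatorname{Re}z>0$, let $h_\lambda(z)$ be the probability that a planar Brownian motion started at $z$ hits $\mathcal D_\lambda$ before it hits the imaginary axis. Equivalently, $h_\lambda=1$ on $\mathcal D_\lambda$, and elsewhere it is the bounded harmonic function with boundary values $1$ on the disks and $0$ on the axis. Taking the limit along the real axis, define
$$g(\lambda)=\lim_{t\to0^+}\frac{h_\lambda(t)}t\qquad\text{and}\qquad C(\lambda)=\frac{\lambda}{g(\lambda)}.$$
We shall see that $g$ is an increasing bijection of $(0,\infty)$, and that $C$ is non-decreasing, with limits $4$ at zero and $\pi^2$ at infinity.

**Theorem 2** (main result): *Let $m\to\infty$, $n=\Theta(m)$, and $(\ln m)^5/\sqrt m\le\epsilon=o(1)$. Let $\lambda^*$ be the solution of $g(\lambda^*)=1/(\epsilon\ln(\epsilon m))$. Then*
$$S(n,m,\epsilon)=(1+o(1))\cdot\lambda^*m=\big(C(\lambda^*)+o(1)\big)\cdot\frac{m}{\epsilon\ln(\epsilon m)}.$$
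*In particular,*
$$S(n,m,\epsilon)=\begin{cases}(4+o(1))\cdot\dfrac{m}{\epsilon\ln m}&\text{if }\epsilon\ln m\to\infty,\\[3mm](\pi^2+o(1))\cdot\dfrac{m}{\epsilon\ln(\epsilon m)}&\text{if }\epsilon\ln m\to0.\end{cases}$$
*Furthermore, for every constant $\zeta\in(0,1)$, total error $o(1)$ is achievable with $(1+\zeta)\lambda^*m$ samples, whereas every algorithm that takes $(1-\zeta)\lambda^*m$ samples has total error at least $1-o(1)$.*

Since $\epsilon$ may vanish arbitrarily slowly, the theorem also applies to small constants: for every $\zeta>0$, every sufficiently small constant $\epsilon$, and all large $m$, the complexity is $(4\pm\zeta)\cdot m/(\epsilon\ln m)$.

Part of the transition between the two constants has a closed form. We show in Appendix B that, for $\lambda\ge2\pi$,
$$C(\lambda)=\pi\cdot\Gamma(1-a)^2\cdot\Gamma(\tfrac12+a)^2,\qquad\text{where }a=\tfrac1{2\pi}\arcsin(2\pi/\lambda).\tag{1}$$
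This covers the range $\epsilon\ln(\epsilon m)\le\Gamma(3/4)^4/2\approx1.127$.

The lower limit on $\epsilon$ is necessary up to logarithmic factors. For $n\ge m$, Paninski's hard instances for uniformity testing [10] give a lower bound of $\Omega(\sqrt m/\epsilon^2)$, which exceeds the foregoing expression when $\epsilon\ll(\ln m)/\sqrt m$.

We do not determine the leading constant for a general fixed $\epsilon$. However, we show that the lower bound of [2] persists all the way up to the largest possible distance (see Appendix A).

**Theorem 3** (large proximity parameters): *Suppose that $m/n\to\rho\in(0,\infty)$. Let $\epsilon_\rho=1-\rho$ if $\rho\le1/2$, and $\epsilon_\rho=1/(4\rho)$ otherwise. For every constant $\epsilon\in(0,\epsilon_\rho)$, it holds that $S(n,m,\epsilon)=\Omega(m/\log m)$. For constant $\epsilon>\epsilon_\rho$ and large $m$, no distribution over $[n]$ is $\epsilon$-far from being $m$-grained.*

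**Ideas taken from earlier work.** Playing even multiples of $1/2m$ against odd multiples is the idea of [6]. Our use of independent random weights in the lower bound follows [14]. Fitting a distribution to the collision statistics of the sample goes back to [12], and we use the form analyzed in [7]. Bounding generating functions on a disk that touches the boundary of their domain is a method of [8, 11, 7], and the function that we use for $\lambda\to0$ is a variant of one in [7]. Functions that are bounded at the integers and exponentially large between them appear in [3]. The saddle-point method for large powers is classical [4, Ch. VIII].

## 2 Proof of Theorem 2

### 2.1 Preliminaries

Write $x_i=m\cdot P(i)$ for the *weight* of element $i$, and let $L=\ln(\epsilon m)=\Theta(\ln m)$. We let algorithms take $\mathrm{Poi}(\lambda m)$ samples, so that the numbers of occurrences $N_i\sim\mathrm{Poi}(\lambda x_i)$ are independent. With probability $1-o(1)$, this changes the sample size by a factor of only $1\pm o(1)$. We repeatedly use the identity
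$$\mathrm E\big[w^{\mathrm{Poi}(\lambda x)}\big]=e^{-\lambda(1-w)x}\qquad(w\in\mathbb C).\tag{2}$$

Let $\{x\}$ be the fractional part of $x$, and let $\|x\|$ be its distance from the nearest integer. For $\theta\in[0,1]$, put $\phi_\theta(x)=\min\big((1-\theta)\{x\},\,\theta(1-\{x\})\big)$. Note that $\phi_\theta(x)\le\min(\|x\|,1/4)$.

**Claim 4** (the distance to being grained): *The distance of $P$ from the set of $m$-grained distributions is $\frac1m\max_\theta\sum_i\phi_\theta(x_i)$.*

**Proof:** If the integers $k_i$ sum to $m$, then for every $\theta$
$$\tfrac12\sum_i|x_i-k_i|=\sum_i\big((1-\theta)(x_i-k_i)_++\theta(k_i-x_i)_+\big)\ge\sum_i\phi_\theta(x_i).$$
To get equality, round up the $\sum_i\{x_i\}$ weights with the largest fractional parts, round down the others, and let $\theta$ separate the two groups of fractional parts. ■

Let $t_\lambda$ be the smallest positive real number in $\mathcal D_\lambda$, where $t_\lambda=\infty$ if $\lambda<2\pi$. We use the maximum principle for bounded harmonic functions, which allows countably many exceptional boundary points. By Schwarz reflection, $h_\lambda$ extends harmonically across the imaginary axis away from the points of tangency, so $g(\lambda)$ is well defined.

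**Lemma 5** (properties of $h_\lambda$ and $g$):

1. *The function $g$ is continuous and strictly increasing. The function $C$ is non-decreasing, with limits $4$ at zero and $\pi^2$ at infinity.*
2. *For small $t>0$ we have $h_\lambda(t)=g(\lambda)\cdot(t+O(t^3))$, uniformly over bounded $\lambda$.*
3. *For all $t>0$ and real $y$, it holds that $h_\lambda(t+\mathrm iy)\ge h_\lambda(t)$.*
4. *If $\lambda>2\pi$, then $\inf_{0<t<t_\lambda}h_\lambda'(t)\le0$.*

**Proof:** Let $v_j(z)=\lambda\operatorname{Re}\frac1{z-(2j+1)\pi\mathrm i}$. This is a positive harmonic function on the right half-plane, and it is at least $1$ exactly on the $j^{\rm th}$ disk. The maximum principle gives
$$\min(1,v_j)\le h_\lambda\le\sum_\ell v_\ell=\tfrac\lambda2\operatorname{Re}\tanh(z/2).\tag{3}$$
Differentiating at $0$, we get $\lambda/\pi^2\le g(\lambda)\le\lambda/4$.

Let $\lambda'>\lambda$. By Eq. (3), $h_\lambda\ge\lambda/\lambda'$ on $\mathcal D_{\lambda'}$, and so $(\lambda/\lambda')h_{\lambda'}\le h_\lambda\le h_{\lambda'}$. Hence $g$ and $C$ are non-decreasing, which makes them continuous. The difference $h_{\lambda'}-h_\lambda$ is positive on the boundary of $D_{\lambda'}+\pi\mathrm i$ near $\pi\mathrm i$, so Hopf's lemma gives $g(\lambda')>g(\lambda)$.

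As $\lambda\to0$, the sum in Eq. (3) is bounded outside the disks and equals $1+O(\lambda^2)$ on their boundaries. Outside the disks it is thus at most $(1+O(\lambda^2))h_\lambda$, and $C(\lambda)\to4$ follows. Next fix $\delta\in(0,1)$. Points of $\mathcal D_\lambda$ with $|z|\le\delta$ satisfy $\lambda\operatorname{Re}z\ge(\pi-\delta)^2$. Hence, on this half-disk, $h_\lambda$ is at most $\lambda\operatorname{Re}z/(\pi-\delta)^2$ plus the harmonic measure of the semicircle. Thus $g(\lambda)\le\lambda/(\pi-\delta)^2+O_\delta(1)$, and $C(\lambda)\to\pi^2$ as $\lambda\to\infty$.

For Item 2, the reflected $h_\lambda$ is harmonic in a disk of fixed radius around $0$. There it is odd in $\operatorname{Re}z$, and its absolute value is $O(\lambda)=O(g(\lambda))$ by Eq. (3). Taylor's theorem gives the claim.

For Item 3, by symmetry and periodicity we may take $0<y\le\pi$. On the half-strip $y/2<\operatorname{Im}z<y/2+\pi$, consider $h_\lambda(z)-h_\lambda(\bar z+\mathrm iy)$. Here $\operatorname{Im}z$ is at least as close to $\pi+2\pi\mathbb Z$ as $\operatorname{Im}(\bar z+\mathrm iy)$ is, so $z\notin\mathcal D_\lambda$ implies $\bar z+\mathrm iy\notin\mathcal D_\lambda$. The difference is therefore harmonic outside $\mathcal D_\lambda$. It is non-negative on $\mathcal D_\lambda$ and vanishes on the sides of the half-strip, so it is non-negative throughout. Now take $z=t+\mathrm iy$.

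For Item 4, two circles cross at $t_\lambda$. Near this point, the complement of $\mathcal D_\lambda$ lies in a wedge $|\arg(t_\lambda-z)|<\alpha$ with $\alpha<\pi/2$. Comparing $1-h_\lambda$ with a multiple of $\operatorname{Re}\big((t_\lambda-z)^p\big)$, where $1<p<\pi/(2\alpha)$, gives $1-h_\lambda(t)=o(t_\lambda-t)$. The claim follows by the mean value theorem. ■

**The holomorphic function $f_\lambda$.** The map $q=e^{-z}$ sends $\mathcal D_\lambda$ to a compact connected set $E$ that meets the unit circle only at $-1$. Let $U$ be the component of $\{|q|<1\}\setminus E$ that borders on the unit circle. It is the image of $\{0<\operatorname{Re}z<t_\lambda\}\setminus\mathcal D_\lambda$, together with the point $0$ when $\lambda<2\pi$. The domain $U$ is simply connected, and its boundary consists of the unit circle and a piecewise analytic curve $\gamma\subset E$.

By periodicity, $h_\lambda$ defines a bounded harmonic function on $U$ (a singularity at $0$ is removable). By symmetry, it is the real part of a holomorphic function that is real on $U\cap\mathbb R$. We denote this function, in the variable $z$, by $f_\lambda(z)$. By reflection, it extends analytically across all but finitely many boundary points, and $f_\lambda(z)=g(\lambda)z+O(z^3)$. Our integrands will be bounded, so the exceptional points do not affect Cauchy's theorem.

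**Reducing to two regimes.** Fix $\zeta\in(0,1)$. Let $\lambda=(1+\zeta)\lambda^*$ for the upper bound, and $\lambda=(1-\zeta)\lambda^*$ for the lower bound. By Lemma 5, $\lambda=\Theta(1/(\epsilon L))$. Our claims concern the limit of the optimal total error, so we may pass to a subsequence along which $\lambda$ converges in $[0,\infty]$. Then $g(\lambda)/g(\lambda^*)$ has a limit different from $1$. Hence, for some constant $c>0$,
$$g(\lambda)\epsilon L\ge1+c\ \ \text{(upper bound)},\qquad g(\lambda)\epsilon L\le1-c\ \ \text{(lower bound)}.\tag{4}$$
There are two regimes.

- **Bounded $\lambda$.** Here $1/\epsilon=O(\ln m)$ and $L=(1-o(1))\ln m$.
- **Unbounded $\lambda$.** Here $1/\epsilon=\omega(\ln m)$ and $g(\lambda)=(1+o(1))\lambda/\pi^2$.

Throughout, $\eta>0$ is a constant that is sufficiently small in terms of $c$ and $\zeta$, and hidden constants may depend on it. Since $\zeta$ is arbitrary, it suffices to prove the upper bound with $\mathrm{Poi}((1+\eta)\lambda m)$ samples and the lower bound for $\mathrm{Poi}(\lambda m)$ samples.

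### 2.2 The upper bound

Let $R=(1+\eta)/(4\epsilon)$. At most $m/R$ weights exceed $R$, and each contributes at most $1/4$ to the sum in Claim 4. Thus, if $P$ is $\epsilon$-far from being $m$-grained, then
$$\sum_{i:\,x_i\le R}\|x_i\|=\Omega(\epsilon m).\tag{5}$$
For bounded $\lambda$, we detect this with a function that is small at the integers and huge between them.

**Lemma 6** (a test function): *For $\Lambda>0$, let $I(x)=\int_0^{t_\lambda}e^{\Lambda h_\lambda(t)-tx}dt$. There is a complex measure $\nu$ on $D_\lambda$, of total variation $O(\lambda e^\Lambda)$, such that for every $x>0$ the number $F(x)=\int e^{-\beta x}d\nu(\beta)$ is real and satisfies $|F(x)-\sin(\pi x)I(x)|\le\pi$.*

**Proof:** Integrate $\exp(\Lambda f_\lambda(z)-(z-\pi\mathrm i)x)$ around the region $\{0<\operatorname{Re}z<t_\lambda,\ 0<\operatorname{Im}z<\pi\}\setminus\mathcal D_\lambda$. The integrand is bounded and decays exponentially in $\operatorname{Re}z$, so the following contributions sum to zero.

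- The real axis contributes $e^{\pi\mathrm ix}I(x)$.
- The segment $[0,\pi\mathrm i]$ contributes at most $\pi$ in absolute value.
- The ray $\pi\mathrm i+(\lambda,\infty)$, which is present only if $\lambda<2\pi$, contributes a real number.
- The arc of $\partial D_\lambda+\pi\mathrm i$ contributes $\int e^{-\beta x}e^{\Lambda f_\lambda(\beta+\pi\mathrm i)}d\beta$. Here $\beta$ runs over an arc of $\partial D_\lambda$, and $|e^{\Lambda f_\lambda}|=e^\Lambda$.

Let $F(x)$ be minus the imaginary part of the last contribution. It has the required form, with $\nu$ supported on the arc and its conjugate. Taking imaginary parts of the sum gives the inequality. ■

**The tester for bounded $\lambda$.** Let $\Phi_j=|\{i\in[n]:N_i=j\}|$. The tester accepts if and only if some $m$-grained $P'$ over $[n]$ satisfies $\sum_{j\ge0}|\Phi_j-\mathrm E_{P'}[\Phi_j]|\le\sqrt m\ln m$.

For every $P$ we have $\operatorname{Var}[\Phi_j]\le\mathrm E[\Phi_j]$ and $\sum_j(j+1)\mathrm E[\Phi_j]=n+\lambda m$. By Cauchy–Schwarz,
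$$\mathrm E\sum_j\big|\Phi_j-\mathrm E[\Phi_j]\big|\le\sum_{j\le m}\sqrt{\mathrm E[\Phi_j]}+2\sum_{j>m}\mathrm E[\Phi_j]=O(\sqrt{m\ln m}).$$
So, with probability $1-o(1)$, the deviation is at most $\sqrt m\ln m$. In this event a grained $P$ is accepted.

Suppose that this event occurs and an $\epsilon$-far $P$ is accepted, and let $x_i'$ be the integer weights of $P'$. Applying Eq. (2) with $|w|\le1$, we get
$$\Big|\sum_ie^{-\beta x_i}-\sum_ie^{-\beta x_i'}\Big|\le2\sqrt m\ln m\qquad\text{for every }\beta\in D_{2\lambda}=D_\lambda+D_\lambda.$$
Invoke Lemma 6 with $\Lambda=(1-\eta)(\ln m)/4$. Writing $F^2$ as a double integral gives
$$\Big|\sum_iF(x_i+1)^2-\sum_iF(x'_i+1)^2\Big|=O(e^{2\Lambda}\sqrt m\ln m)=o(m).$$
Since $|F(x_i'+1)|\le\pi$, it follows that $\sum_i\sin^2(\pi x_i)\,I(x_i+1)^2=O(m)$.

By Eq. (4), $R+1\le(1-\eta)\Lambda g(\lambda)$. By Item 2 of Lemma 5, the integrand of $I(R+1)$ is then at least $\exp(\eta\Lambda g(\lambda)t/2)$ for all $t$ up to a positive constant. Hence $I(R+1)=\exp(\Omega(1/\epsilon))$. Since $I$ is decreasing and $|\sin\pi x|\ge2\|x\|$, Cauchy–Schwarz yields
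$$\sum_{i:\,x_i\le R}\|x_i\|=O(m)\cdot\exp(-\Omega(1/\epsilon))=o(\epsilon m),$$
which contradicts Eq. (5).

**The tester for unbounded $\lambda$.** Consider all thresholds $T\in\{R,R/2,R/4,\ldots\}$ with $T\ge\ln m$. Take a preliminary sample of size $\mathrm{Poi}(\eta\lambda m)$, and let $A_T$ be the set of elements that occur in it at most $(1+\eta)\eta\lambda T$ times. Since $\lambda T=\omega(\ln m)$, Chernoff bounds show that, with probability $1-o(1)$, every $T$ satisfies
$$\{i:x_i\le T\}\subseteq A_T\subseteq\{i:x_i\le(1+2\eta)T\}.$$
Fix such sets. Using a fresh sample of size $\mathrm{Poi}(\lambda m)$, the tester computes
$$W_T=\sum_{i\in A_T}\Big(1-\operatorname{Re}\big((1+2\pi\mathrm i/\lambda)^{N_i}\big)\Big).$$
It rejects if and only if some $W_T$ exceeds $\tau_T=\epsilon^2mT/(\ln m)^4$.

Let $v_i=4\pi^2x_i/\lambda$. By Eq. (2) and the identity $2(\operatorname{Re}w)^2=|w|^2+\operatorname{Re}(w^2)$, the $i^{\rm th}$ summand has mean $2\sin^2(\pi x_i)$ and variance $\cosh v_i-1+(1-e^{-v_i})\sin^2(2\pi x_i)$. Put $\bar v_T=4\pi^2(1+2\eta)T/\lambda$. Using $\cosh v-1\le v^2e^v$ and $\sum_ix_i=m$, we get $\operatorname{Var}[W_T]\le2\mathrm E[W_T]+B_T$, where
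$$B_T=O\big(mT\lambda^{-2}e^{\bar v_T}\big)\qquad\text{and so}\qquad\frac{B_T}{\tau_T^2}=O\Big(\frac{e^{\bar v_T}(\ln m)^{10}}{\epsilon^2mT}\Big).$$
If $T\le\lambda$, then this ratio is $O(1/T)$. If $T>\lambda$, then $\epsilon^2mT=\Omega(\epsilon m/L)$, whereas $\bar v_T\le(1-\Omega(1))L$ by Eq. (4), so the ratio is $m^{-\Omega(1)}$. Hence $\sum_TB_T/\tau_T^2=o(1)$. A grained $P$ has $\mathrm E[W_T]=0$ for all $T$, so by Chebyshev's inequality it is accepted with probability $1-o(1)$.

Now let $P$ be $\epsilon$-far. Split $[0,R]$ into the intervals $(T/2,T]$, extending the lowest one down to $0$. The interval that ends at $T$ contains $O(m(\ln m)/T)$ of the weights. By Eq. (5), the weights in one of the intervals satisfy $\sum\|x_i\|=\Omega(\epsilon m/\ln m)$. For that $T$, Cauchy–Schwarz gives $\mathrm E[W_T]=\Omega(\epsilon^2mT/(\ln m)^3)=\omega(\tau_T)$. Since $\tau_T\to\infty$, Chebyshev's inequality shows that the tester rejects with probability $1-o(1)$. This completes the upper bound.

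### 2.3 The lower bound

For non-negative random variables $X$ and $Y$, let $H^2(X,Y)=\sum_j(\sqrt{p_j}-\sqrt{p'_j})^2$, where $p$ and $p'$ are the laws of $\mathrm{Poi}(\lambda X)$ and $\mathrm{Poi}(\lambda Y)$.

**Lemma 7** (from random weights to hard distributions): *Suppose that $\lambda m\to\infty$ and $\epsilon m\to\infty$. Let $X,Y\ge0$, where $X$ is integer-valued, and let $N<n$ and $\theta\in[0,1]$ satisfy:*

1. *$N\cdot\max(\mathrm E[X],\mathrm E[Y])\le(1-\eta)m$ and $N\cdot\mathrm E[\phi_\theta(Y)]\ge(1+\eta)\epsilon m$;*
2. *$N\cdot(\operatorname{Var}[X]+\operatorname{Var}[Y])=o(m/\lambda)$;*
3. *$N\cdot H^2(X,Y)=o(1)$.*

*Then every algorithm that takes $\mathrm{Poi}(\lambda m)$ samples has total error at least $1-o(1)$.*

**Proof:** Give elements $1,\ldots,N$ independent weights that are distributed as $X$ (resp., $Y$). Give element $N+1$ the weight that brings the total to exactly $m$. By Chebyshev's inequality, this weight is non-negative with probability $1-o(1)$. The first experiment then yields an $m$-grained distribution. By Claim 4 and Chebyshev's inequality, the second yields an $\epsilon$-far distribution with probability $1-o(1)$. It remains to show that the two laws of $(N_1,\ldots,N_{N+1})$ are $o(1)$-close.

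Let $d=\lambda(\mathrm E[X]-\mathrm E[Y])=\sum_j(j-\lambda\mathrm E[X])(p_j-p_j')$. Both $p$ and $p'$ have variance $O(\lambda m/N)$, so Cauchy–Schwarz gives $d^2\le2H^2(X,Y)\cdot(O(\lambda m/N)+d^2)$. Hence $N\cdot|\mathrm E[X]-\mathrm E[Y]|=o(\sqrt{m/\lambda})$. In both experiments, the last weight thus differs from $M=m-N\mathrm E[X]\ge\eta m$ by $o(\sqrt{m/\lambda})$ in expectation.

The distance between $\mathrm{Poi}(u)$ and $\mathrm{Poi}(u')$ is at most $|u-u'|/\sqrt{u'}$. So, at a cost of $o(1)$, we may replace $N_{N+1}$ in both experiments by an independent copy of $\mathrm{Poi}(\lambda M)$. The other counts have product laws, whose distance is at most $\sqrt{N\cdot H^2(X,Y)}=o(1)$. ■

We apply Lemma 7 with $\theta=1/2$ and $N=\lceil(4+6\eta)\epsilon m\rceil$. It suffices to find an integer-valued $X\ge0$, a variable $Y\ge0$ that lies in $\mathbb Z+\frac12$ with probability $1-o(1)$, and a number $K\le(1-3\eta)/(4\epsilon)$, such that
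$$\mathrm E[(X-K)^2]+\mathrm E[(Y-K)^2]=o(\min(L,1/\epsilon))\qquad\text{and}\qquad H^2(X,Y)=o(1/(\epsilon m)).\tag{6}$$

**The construction for unbounded $\lambda$.** Let $K=\lfloor(1-3\eta)/(4\epsilon)\rfloor$, so that $K/\lambda=\Theta(L)$. For $x>0$, define
$$w(x)=(x/K)^{\eta\lambda K}e^{-\eta\lambda(x-K)}\cdot B(x-K),\qquad\text{where }B(y)=\Big(\frac{\sin\eta y}{\eta y}\Big)^4+L^{-2},$$
and let $w(x)=0$ for $x\le0$. Let $X$ and $Y$ have probabilities proportional to $w$ on $\mathbb Z$ and on $\mathbb Z+\frac12$, respectively. Both normalizing sums are $\Omega(1)$, because $w(K)$ and $w(K+\frac12)$ are.

Since $y-\ln(1+y)\ge\min(y^2,|y|)/4$, the factor in front of $B$ is at most
$$\exp\big(-\tfrac{\eta\lambda}4\min((x-K)^2/K,\,|x-K|)\big).\tag{7}$$
Hence both second moments about $K$ are $O(1)+L^{-2}\cdot O(L^{3/2})=O(1)$. By Eq. (7) and a Chernoff bound, the counts $j<(1-\eta)\lambda K$ have total probability $O(K)e^{-\Omega(\lambda K)}=m^{-\omega(1)}$ under both $p$ and $p'$.

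Fix $j\ge(1-\eta)\lambda K$. As a function of $x$, the product $w(x)\Pr[\mathrm{Poi}(\lambda x)=j]$ is proportional to $Q_j(x)B(x-K)$, where $Q_j$ is a Gamma density of rate $(1+\eta)\lambda$ and shape at least $\lambda K$. The integral of $Q_j(x)B(x-K)$ is at least $L^{-2}$. Also, $B$ is the Fourier transform of a positive measure of mass at most $2$ on $[-4\eta,4\eta]$. So the Fourier transform of $Q_j(x)B(x-K)$ at $2\pi\ell$, for an integer $\ell\ne0$, has absolute value at most
$$2(1+\ell^2u)^{-\lambda K/2},\qquad\text{where }u=\Big(\frac{2\pi-4\eta}{(1+\eta)\lambda}\Big)^2.$$
Here $u\to0$ and $\lambda Ku\to\infty$. By Bernoulli's inequality, the ratio of the $\ell^{\rm th}$ bound to the first is $O(\ell^{-2})$. The sum over $\ell\neq0$ is therefore
$$O\big((1+u)^{-\lambda K/2}\big)=\exp\Big(-(1-O(\eta))\frac{\pi^2}{2\epsilon\lambda}\Big)\le(\epsilon m)^{-1/2-\Omega(1)},$$
where the inequality uses Eq. (4).

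By Poisson summation, the sums of $Q_j(x)B(x-K)$ over $\mathbb Z$ and over $\mathbb Z+\frac12$ agree up to a factor of $1\pm\xi$, where $\xi=(\epsilon m)^{-1/2-\Omega(1)}$ does not depend on $j$. Summing over $j$, the two normalizing sums agree up to a factor of $1\pm O(\xi)$. Thus $H^2(X,Y)=O(\xi^2)+m^{-\omega(1)}$, and Eq. (6) holds.

**The construction for bounded $\lambda$.** Here $2X$ and $2Y$ will essentially be the even and odd parts of one random variable $Z$. We need the generating function of $Z$ to be tiny on the image of the disks. An exponential of $-f_\lambda$ has the right size, and the main work is to obtain non-negative coefficients from it.

**Lemma 8** (main lemma): *Suppose that $\lambda\to\lambda_0\in[0,\infty)$, that $\kappa\to\infty$, and that $0<b=o(\lambda)$. Then there exist a number $\mu=(1+o(1))\kappa$ and a random variable $Z$ over the non-negative integers such that $\mathrm E[(Z-\mu)^2]=o(\kappa)$ and*
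$$\big|\mathrm E[(-e^{-z})^Z]\big|\le O(1/b)\cdot e^{-(1-\eta)\kappa/g(\lambda)}\qquad\text{for every }z\in\tfrac b2+D_\lambda.\tag{8}$$

**Proof:** Let $\delta>0$ be a sufficiently small constant. For all large $m$, we shall obtain $\kappa\le\mu\le(1+\delta)\kappa$ and $\mathrm E[(Z-\mu)^2]=O(\delta\kappa)$, where the constants here and in Eq. (8) do not depend on $\delta$. The lemma follows by letting $\delta$ tend to zero slowly enough.

We first fix a domain $U$ and a function $\Psi$ on it.

- If $\lambda_0=0$, then $U$ is the open unit disk, $\gamma$ is empty, and $\Psi(q)=2(1-q)/(1+q)$.
- If $\lambda_0>0$, fix $\lambda_1>\lambda_0$ such that $\lambda_1\ne2\pi$ and $g(\lambda_1)\le(1+\eta/3)g(\lambda_0)$. Take the sets $E,U,\gamma$ that correspond to $\lambda_1$, and let $\Psi(e^{-z})=f_{\lambda_1}(z)/g(\lambda_1)$ and $\Lambda=\kappa/g(\lambda_1)$.

In both cases, $\Psi$ is real on $U\cap\mathbb R$ and imaginary on the unit circle (except at $-1$), and $\Psi(e^{-z})=z+O(z^3)$. Moreover,
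$$\operatorname{Re}\Psi(q)\ge\Psi(|q|)\ge0\qquad\text{for every }q\in U.\tag{9}$$
In the first case this holds since $\operatorname{Re}\Psi(q)=2(1-|q|^2)/|1+q|^2$. In the second it is Item 3 of Lemma 5.

If $0\in U$, let $r_0=k_0=0$. Otherwise $\lambda_1>2\pi$, and we fix $\vartheta\in(0,1/2)$ such that $\vartheta t_{\lambda_1}\le\eta/(3g(\lambda_1))$. By Item 4 of Lemma 5, some $t_1\in(0,t_{\lambda_1})$ satisfies $h'_{\lambda_1}(t_1)\le\vartheta g(\lambda_1)/2$. We then let $r_0=e^{-t_1}$ and $k_0=\lceil\vartheta\kappa\rceil$. All these choices are made before $\delta$ is chosen.

Let $V=\lceil\delta\kappa\rceil$, $\mu=\kappa+V/2$ and $\sigma=\sqrt V/2$, and define
$$G(q)=e^{-\kappa\Psi(q)}\Big(\frac{1+q}2\Big)^V,\qquad u_k=\frac1{2\pi\mathrm i}\oint_{|q|=1}\frac{G(q)}{q^{k+1}}\,dq.$$
The $u_k$ are real by symmetry. When $\gamma$ is non-empty, $|G|\le e^{-\Lambda}$ on $\gamma$, whereas the maximum of $\Psi$ on $[r_0,1]$ is strictly smaller than $1/g(\lambda_1)$. So, for small enough $\delta$,
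$$\sup_\gamma|G|\le e^{-\Omega(\kappa)}\cdot\min_{r\in[r_0,1]}G(r).\tag{10}$$

*Step 1: $u_k>0$ for $k_0\le k\le\mu$.* The function $rG'(r)/G(r)$ equals $\mu$ at $r=1$. At $r=r_0$ it vanishes if $r_0=0$, and otherwise it is at most $\vartheta\kappa/2+V/2<k_0$. So for $k\ge1$ there is $r\in(r_0,1]$ with $rG'(r)/G(r)=k$.

Move the contour to the part of the circle $|q|=r$ that lies in $U$, together with the part of $\gamma$ on which $|q|\ge r$. (No move is needed if $r=1$.) Divide the integral by $G(r)r^{-k}$. By Eq. (10), the part on $\gamma$ contributes $e^{-\Omega(\kappa)}$. On the circle, the integrand is $J(y)=G(re^{\mathrm iy})e^{-\mathrm iky}/G(r)$, where $|y|\le\pi$. By Eq. (9),
$$|J(y)|\le\Big|\frac{1+re^{\mathrm iy}}{1+r}\Big|^V\le e^{-Vr(1-\cos y)/4}=e^{-\Omega(\kappa ry^2)}.$$

The function $\kappa^{-1}\log G$ is holomorphic and uniformly bounded in a fixed neighborhood of $[r_0,1]$. So, for $|y|$ up to some constant $y_0>0$, the second and third derivatives of $\log J$ are $O(\kappa r)$. At $y=0$, its first derivative vanishes and its second derivative is real. In this range, then, $|J(y)|\ge e^{-O(\kappa ry^2)}$ and $\arg J(y)=O(\kappa r|y|^3)$. Using $\operatorname{Re}J\ge|J|-|J|\cdot|\arg J|$, we get for $\kappa r\ge1$
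$$\frac{u_k}{G(r)r^{-k}}\ge\Omega\big((\kappa r)^{-1/2}\big)-O\big((\kappa r)^{-1}\big)-O\big(e^{-\Omega(\kappa r)}\big).$$
This is positive once $\kappa r$ exceeds a suitable constant.

In the remaining case $r_0=0$, and either $k=0$ or $k=rG'(r)/G(r)=O(\kappa r)=O(1)$. Near $0$, write $G(q)=G(0)\exp(\kappa(a_1q+a_2q^2+\cdots))$, where each $a_j$ is $O(1)$. Eq. (9) implies $\Psi'(0)\le0$, so $a_1\ge\delta$. The residue theorem and Eq. (10) give
$$u_k=G(0)\cdot\Big(\frac{(\kappa a_1)^k}{k!}+O(\kappa^{k-1})\Big)>0.$$

*Step 2: a Gaussian approximation.* For $|y|<\pi$ we have
$$G(e^{\mathrm iy})e^{-\mathrm i\mu y}=\cos^V(y/2)\cdot e^{\mathrm i\kappa\alpha(y)},$$
where $\alpha$ is real and analytic, and $\alpha(y)=O(|y|^3)$ near $0$. The first four derivatives of $\alpha$ are $O((\pi-|y|)^{-O(1)})$. This is explicit if $\lambda_0=0$. Otherwise it holds because the reflected $f_{\lambda_1}$ has real part in $[-1,1]$ on a disk of radius $\Omega((\pi-|y|)^2)$ around $-\mathrm iy$.

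Let $A(v)$ be the displayed function at $y=v/\sigma$, and let $A(v)=0$ for $|v|\ge\pi\sigma$. For $|v|\le\sigma$, the phase $\kappa\alpha(v/\sigma)$ and its first four derivatives are $O(\kappa\sigma^{-3}(1+|v|)^3)$, and $\kappa\sigma^{-3}\to0$. So in this range $A$ and its first four derivatives are dominated by a fixed polynomial in $|v|$ times $e^{-v^2/2}$, and they converge pointwise to $e^{-v^2/2}$ and its derivatives. For $\sigma<|v|\le\pi\sigma$ they are at most $\kappa^{O(1)}\cos^{V-O(1)}(v/2\sigma)$, which is exponentially small and vanishes at the endpoints.

Thus all five functions converge in $L^1(\mathbb R)$. Let $d_k=(k-\mu)/\sigma$, so that $\sigma u_k=\frac1{2\pi}\int A(v)e^{-\mathrm ivd_k}dv$. Using this formula directly and after four integrations by parts, we get, uniformly in $k$,
$$\sigma u_k=\frac{e^{-d_k^2/2}}{\sqrt{2\pi}}+o\big((1+|d_k|)^{-4}\big).\tag{11}$$

*Step 3: defining $Z$.* The $u_k$ with $k>\mu$ may be negative, and we repair this by a convolution. Let $(c_j)_{j\ge0}$ be the probability vector proportional to $(1+j/\sigma)^{-4}$, and let $w_k=\sum_{j=k_0}^ku_jc_{k-j}$. By Step 1, $w_k\ge0$ for $k\le\mu$.

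For $k>\mu$, Eq. (11) shows that the terms with $\mu-\sigma\le j\le\mu$ contribute $\Omega(\sigma^{-1}(1+d_k)^{-4})$. The negative terms all have $j>\mu$, and their total absolute value is at most
$$o(\sigma^{-2})\sum_{\mu<j\le k}(1+d_j)^{-4}(1+d_k-d_j)^{-4}=o\big(\sigma^{-1}(1+d_k)^{-4}\big),$$
because $\max(d_j,d_k-d_j)\ge d_k/2$. Hence $w_k\ge0$ for all $k$.

Eq. (11) also gives $\sum_kw_k=\sum_{j\ge k_0}u_j=1+o(1)$ and $\sum_j|u_j|(j-\mu)^2=O(\sigma^2)$. In addition, $\sum_jc_jj^2=O(\sigma^2)$. Letting $\Pr[Z=k]$ be proportional to $w_k$, we obtain $\mathrm E[(Z-\mu)^2]=O(\sigma^2)=O(\delta\kappa)$.

*Step 4: proving Eq. (8).* Let $z\in\frac b2+D_\lambda$ and $q=-e^{-z}$. By construction, $|\mathrm E[q^Z]|\le2\,|\sum_{k\ge k_0}u_kq^k|$. Note that the disk of radius $b/2$ around $z$ lies in $D_{\lambda+b}$.

If $\lambda_0=0$, then the sum equals $G(q)$. Eq. (8) follows from
$$\operatorname{Re}\Psi(q)=2\operatorname{Re}\coth(z/2)\ge4\operatorname{Re}(1/z)\ge\frac4{\lambda+b}=\frac{1-o(1)}{g(\lambda)}.$$

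If $\lambda_0>0$, then $E$ contains a disk of radius $\Omega(b)$ around $q$. Moving the contour to $\gamma$ gives
$$\Big|\sum_{k\ge0}u_kq^k\Big|=\Big|\frac1{2\pi\mathrm i}\oint_{|s|=1}\frac{G(s)}{s-q}\,ds\Big|=O(e^{-\Lambda}/b).$$
When $k_0>0$, we must also bound the omitted terms. In this case $|s|\ge e^{-t_{\lambda_1}}$ for all $s\in U$. Moving the contour of $u_k$ to $\gamma$ shows that $|u_k|=O(e^{-\Lambda+kt_{\lambda_1}})=O(e^{-(1-\eta/3)\Lambda})$ for $0\le k<k_0$. There are $O(\kappa)$ such terms, and Eq. (8) follows by the choice of $\lambda_1$. ■

It remains to turn a bound on generating functions into a bound on $H^2$.

**Lemma 9** (tilting and padding): *Suppose that $\Omega(1/\ln m)\le\lambda\le O(1)$, and let $b=(\ln m)^{-3/2}$ and $J=\lceil(\ln m)^3\rceil$. Let $\nu_0,\nu_1$ be positive measures on $[0,\infty)$, of mass $O(1)$, such that $\int e^{-bx}d\nu_0=\Omega(1)$ and*
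$$\Big|\int e^{-2zx}\,d(\nu_0-\nu_1)(x)\Big|\le m^{-1/2-\Omega(1)}\qquad\text{for every }z\in\tfrac b2+D_\lambda.$$
*Let $X'$ and $Y'$ have laws proportional to $e^{-bx}d\nu_0$ and $e^{-bx}d\nu_1$. Obtain $X$ and $Y$ by replacing each of them, with probability $(\ln m)^{-9}$, by $\lceil j/\lambda\rceil$ for a uniform $j\in\{0,\ldots,J\}$. Then $H^2(X,Y)=o(1/m)$.*

**Proof:** Taking $z=b/2$ shows that the two normalizing constants differ by at most $m^{-1/2-\Omega(1)}$. Next take $2z=b+\lambda(1-w)$ with $|w|=1$. By Eq. (2) and Parseval's identity, $\sum_j(p_j-p'_j)^2\le m^{-1-\Omega(1)}$.

For $j\le J$ we have $\Pr[\mathrm{Poi}(\lambda\lceil j/\lambda\rceil)=j]=\Omega(J^{-1/2})$, so the padding ensures $p_j\ge(\ln m)^{-O(1)}$. These indices contribute at most $\sum_{j\le J}(p_j-p_j')^2/p_j=o(1/m)$ to $H^2$.

The other indices contribute at most $\sum_{j>J}|p_j-p'_j|$, in which the padding cancels. Since $\mathrm E[e^{bX'}]$ and $\mathrm E[e^{bY'}]$ are $O(1)$, Eq. (2) and Markov's inequality bound this sum by $O((1+b/\lambda)^{-J})=m^{-\omega(1)}$. ■

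The padding values are integers of size $O((\ln m)^4)$. So padding adds only $o(1)$ to the mean, and to the second moment about any point of size $O(\ln m)$.

Now apply Lemma 8 with $\kappa=(1-4\eta)/(2\epsilon)=O(\ln m)$ and $b=(\ln m)^{-3/2}$. By Eq. (4), the bound in Eq. (8) is at most $m^{-1/2-\Omega(1)}$. Let $\nu_0$ and $\nu_1$ be the restrictions of the law of $Z/2$ to $\mathbb Z$ and to $\mathbb Z+\frac12$. Then $\int e^{-2zx}d(\nu_0-\nu_1)=\mathrm E[(-e^{-z})^Z]$.

The two normalizing constants in Lemma 9 differ by $o(1)$, and they sum to $1-o(1)$ because $b\kappa=o(1)$. So each is $\frac12+o(1)$, and the lemma applies. The resulting $X$ and $Y$ have second moments $o(\kappa)$ about $K=\mu/2$. They satisfy Eq. (6), which completes the proof of Theorem 2.

**Digest.** The hard instances have about $4\epsilon m$ elements of weight about $1/(4\epsilon)$, and the tester must decide whether these weights are integers or half-integers. The sample reveals $\sum_ie^{-\beta x_i}$ on one disk, up to an error of roughly the square root of the number of elements. The lattice of weights repeats this disk periodically. The two constants come from the two sides of Eq. (3). When the disks are large, a single nearest disk determines the slope at the origin, which gives $g(\lambda)\sim\lambda/\pi^2$. When they are small, the contributions of all disks add up, which gives $g(\lambda)\sim\sum_j\lambda/((2j+1)\pi)^2=\lambda/4$.

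## Appendix A: Proof of Theorem 3

For every $P$ we have $\sum_i\phi_\theta(x_i)\le(1-\theta)\min(m,\theta n)$. Maximizing over $\theta$ and using Claim 4 shows that no distance exceeds $\epsilon_\rho+o(1)$.

Now let $\epsilon<\epsilon_\rho$, and fix $0<\theta<\min(\rho,1/2)$ such that $\theta(1-\theta)>\epsilon\rho$. Let $M$ be a large integer constant. Put $\tau_0=\pi/\sqrt M$ and $c(x)=\tau_0\sqrt x/\sin(\tau_0\sqrt x)$. The Fourier series of $t\mapsto\cos(t\sqrt{x/M})$ on $[-\pi,\pi]$ gives, for $0<x\le1$ and $|\tau|\le\tau_0$,
$$\frac{c(x)\cos(\tau\sqrt x)}x=\frac1x+2\sum_{j\ge1}\frac{(-1)^j\cos(\tau\sqrt{Mj^2})}{x-Mj^2}.$$
Subtract the instance $x=\theta$ from the instance $x=1$, and multiply by $\theta$. This shows that $\int\cos(\tau\sqrt x)\,d\nu(x)=0$ for all $|\tau|\le\tau_0$, where
$$\nu=(1-\theta)\delta_0+\theta c(1)\delta_1-c(\theta)\delta_\theta+\sum_{j\ge1}e_j\delta_{Mj^2}\qquad\text{and}\qquad|e_j|=O(M^{-2}j^{-4}).$$
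Here $\delta_x$ is the unit mass at $x$. Let $\nu_0$ and $\nu_1$ be the positive and negative parts of $\nu$. Then $\nu_0$ is supported on the integers. Both parts have mass $1+O(1/M)$ and first moment $\theta+O(1/M)$, and $\nu_1(\{\theta\})\ge1$.

For $\operatorname{Re}\beta>0$ we have
$$e^{-\beta x}=(\pi\beta)^{-1/2}\int_0^\infty e^{-\tau^2/(4\beta)}\cos(\tau\sqrt x)\,d\tau.$$
When this is integrated against $\nu$, only $\tau>\tau_0$ contributes. Let $\lambda=\tau_0^2/(5\ln m)$ and $b=(\ln m)^{-3/2}$. If $\beta=2z$ with $z\in\frac b2+D_\lambda$, then $|\beta|\ge b$ and $\operatorname{Re}(1/\beta)\ge1/(2(\lambda+b))$. Hence
$$\Big|\int e^{-2zx}d\nu\Big|=O(b^{-1/2})\cdot e^{-\tau_0^2/(8(\lambda+b))}=m^{-5/8+o(1)}.$$

Lemma 9 now yields $X$ and $Y$ with $H^2(X,Y)=o(1/m)$. Their second moments are $O(1+\sum_je^{-bMj^2})=O(b^{-1/2})=o(1/\lambda)$. Their means are $\theta+O(1/M)+o(1)$, and $\mathrm E[\phi_\theta(Y)]\ge\theta(1-\theta)-O(1/M)-o(1)$. So, for large enough $M$, Lemma 7 applies with $N=n-1$ and a small constant $\eta$. Since $\lambda m=\Omega(m/\log m)$, the theorem follows. ■

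## Appendix B: Deriving Eq. (1)

By continuity, we may assume that $\lambda>2\pi$. The region used in the proof of Lemma 6 is then a triangle with two straight sides and one circular side. Its vertices are $0$, $t_\lambda$ and $\pi\mathrm i$, and its angles there are $\pi/2$, $\arccos(2\pi/\lambda)=\pi(\frac12-2a)$, and $0$.

By Schwarz's theorem on circular triangles (see [9]), the conformal map of the upper half-plane onto this triangle that sends $0,1,\infty$ to these vertices is
$$z(w)=A\sqrt w\cdot\frac{{}_2F_1(a+\frac12,a+\frac12;\frac32;w)}{{}_2F_1(a,a;\frac12;w)}$$
for some $A>0$. We use the standard asymptotic formula
$${}_2F_1(a,a;c;w)\sim\frac{\Gamma(c)}{\Gamma(a)\Gamma(c-a)}(-w)^{-a}\ln(-w)\qquad(w\to-\infty).$$
With it, the condition $z(\infty)=\pi\mathrm i$ gives
$$A=\frac{2\pi\,\Gamma(\frac12+a)\Gamma(1-a)}{\Gamma(a)\Gamma(\frac12-a)}.$$

As a function of $z$, the expression $\frac2\pi\arcsin\sqrt w$ has real part $0$ on the vertical side and $1$ on the circular side, and it is real on the horizontal side. After reflection in the real axis, its real part is a bounded harmonic function with the same boundary values as $h_\lambda$, so the two coincide. Hence $g(\lambda)=2/(\pi A)$.

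Finally, Euler's reflection formula gives
$$\Gamma(a)\Gamma(1-a)\Gamma(\tfrac12-a)\Gamma(\tfrac12+a)=\frac{2\pi^2}{\sin2\pi a}=\pi\lambda.$$
Substituting this into $C(\lambda)=\pi A\lambda/2$ yields Eq. (1). ■
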